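# Generalized Nash Equilibrium Seeking of $N$-Coalition Games with Hölder Gradients: A Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms of Sun and Hu for constrained $N$-coalition games estimate each coalition's gradient by a signum consensus protocol with a constant gain. Their analysis needs gradients with bounded time derivatives, so that the estimates become exact. In this work, we determine how much smoothness these algorithms need. First, for strongly monotone games with $\alpha$-Hölder gradients, we prove that a finite gain gives exact convergence in every game if and only if $\alpha\ge(\sqrt5-1)/2$. The result allows full or distributive constraint information, and the estimates need never become exact. Then, we show that no exponent $\alpha<1$ suffices under strict monotonicity alone. Finally, we prove that the critical exponent falls to $1/2$ for games with a strongly convex potential. Below each threshold, a single game defeats every choice of gains.

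## I. Introduction

In an $N$-coalition game [1], every player is a network of agents whose private costs add up to the player's cost. No agent knows the gradient that it should follow. Sun and Hu [2] estimate this gradient by the signum average tracking protocol of [3], and feed the estimate to projected primal-dual dynamics. This gives generalized Nash equilibrium (GNE) seeking algorithms that work even when the constraints are scattered among the agents. A related design for aggregative games appears in [4].

The proofs in [2] have two stages. A large gain makes the estimates exact in finite time, and the resulting centralized dynamics are then analyzed. The first stage needs signals with bounded derivatives, which is the usual hypothesis for signum tracking [5] and its higher-order versions [6]. A cost term such as $|x|^{5/3}$ already violates it. The recent prescribed-time GNE algorithm [7] also assumes twice differentiable costs. Nonsmooth games can be treated by other architectures, such as differential inclusions [8] or proximal iterations [9], but those results do not apply to the signum loop.

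Exact tracking may nevertheless be unnecessary, since the signals vary less as the agents slow down. This suggests a question that we have not found in the literature: *how rough can the gradients be before no finite gain gives exact convergence?* Let the agents' gradients be $\alpha$-Hölder. Let the coalition gradients and the constraint gradients be $\beta$-Hölder, with $\beta\ge\alpha$. Our contributions are the following.

1) For strongly monotone games, a finite gain always suffices if $\alpha(1+\beta)\ge1$. When $\beta=\alpha$, this reads $\alpha\ge(\sqrt5-1)/2\approx0.618$. Compared with [2], the algorithms are unchanged and no second derivatives are needed. No rank or strict complementarity condition is imposed.

2) The condition is sharp. If $\alpha(1+\beta)<1$, there is one four-agent game in which every choice of gains fails. Under the strict monotonicity assumed in [2], such a game exists for every $\alpha<1$.

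3) For games with a strongly convex potential, the sharp condition is $\alpha\ge1/2$, whatever $\beta$ is. Thus, competition between coalitions demands more smoothness than cooperation does.

Section II collects the notation, and Section III states the problem. Sections IV and V treat monotone games and potential games. Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations

The Euclidean norm is $|\cdot|$, and $\mathcal P_\Sigma$ is the projection onto $\Sigma$. For a function of time, $\Delta_s\psi(t)=\psi(t+s)-\psi(t)$. For $\xi\in\mathbb R^2$, $\xi^\perp=(-\xi_2,\xi_1)$. A map $h$ is called $\alpha$-Hölder if $|h(x)-h(x')|/|x-x'|^\alpha$ is bounded on every bounded set. The positive constants $c,C$ may change from line to line.

### B. Preliminaries

**Lemma 1** (see [10, Theorem 1.5.5]). *Let $\Sigma$ be nonempty, closed and convex. Then $\mathcal P_\Sigma$ and $I-\mathcal P_\Sigma$ are 1-Lipschitz, and $\langle z-\mathcal P_\Sigma z,\zeta-\mathcal P_\Sigma z\rangle\le0$ for $\zeta\in\Sigma$. The function $\frac12|z-\mathcal P_\Sigma z|^2$ has gradient $z-\mathcal P_\Sigma z$.*

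Define $\mathcal M\psi(t)=\sup_{0<s\le1}s^{-1}\int_{t-s}^t|\psi|$. The Hardy–Littlewood maximal inequality [11, Chapter I] gives, with an absolute constant,
$$\|\mathcal M\psi\|_{L^2(1,T)}\le C\|\psi\|_{L^2(0,T)}.\tag{1}$$

## III. Problem Formulation

*1) Game Description:* Coalition $i\in\{1,\dots,N\}$ has $n_i$ agents. Its agent $j$ chooses $x_{ij}\in\Omega_{ij}$ and has cost $f_{ij}(x)$, where $x\in\mathbb R^M$ collects all the actions. The coalition minimizes $f_i=\sum_jf_{ij}$ over its block $x_i$, subject to shared constraints $g_l(x)\le0$, $l=1,\dots,p$. Write $\Omega=\prod\Omega_{ij}$ and $F=[\nabla_{x_i}f_i]_i$.

*2) Graph Topology:* Coalition $i$ communicates over a graph $\mathcal G_i$, whose adjacency relation is written $j\sim k$.

**Assumption 1.** Each $\mathcal G_i$ is a connected undirected graph.

*3) Game Assumptions:* Fix $0<\alpha\le\beta\le1$.

**Assumption 2.** The sets $\Omega_{ij}$ are compact and convex. Each $g_l$ is convex on $\mathbb R^M$, and $g(x)<0$ for some $x\in\Omega$.

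**Assumption 3.** On $\mathbb R^M$, the maps $\nabla_{x_i}f_{ij}$ are $\alpha$-Hölder, and $F$ and $\nabla g_l$ are $\beta$-Hölder.

**Assumption 4.** For some $\mu>0$, $\langle F(x)-F(x'),x-x'\rangle\ge\mu|x-x'|^2$ on $\mathbb R^M$.

Let $\theta=(x,\lambda)$, $\Sigma=\Omega\times\mathbb R^p_{\ge0}$, and
$$U(\theta)=\Big(F(x)+\sum_l\lambda_l\nabla g_l(x),\,-g(x)\Big).$$
The game has a unique variational equilibrium (VE) $x^*$. It is a GNE and has a KKT multiplier $\lambda^*$ [2], [10]. Fix one, and put $\tilde x=x-x^*$ and $\tilde\theta=\theta-\theta^*$. Assumption 4, convexity of $g$ and the KKT conditions give
$$\langle U(\theta)-U(\theta'),\theta-\theta'\rangle\ge\mu|x-x'|^2\qquad(\lambda,\lambda'\ge0),\tag{2}$$
$$\langle U(\theta),\tilde\theta\rangle\ge\mu|\tilde x|^2-\lambda^Tg(x^*)\ge\mu|\tilde x|^2\qquad(\theta\in\Sigma).\tag{3}$$

*4) Objective:* With distributive constraint information, the algorithm of [2] is as follows.

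**Initialization:** $x(0)\in\Omega$, $\lambda_l(0)=1$, $w_{ij}(0)=0$.

**Dynamics:**
$$\begin{aligned}
\dot x_{ij}&=\mathcal P_{\Omega_{ij}}[x_{ij}-y_{ij}^j]-x_{ij},&\quad \dot\lambda_l&=\max\{g_l(x),-\lambda_l\},\\
y_{ij}&=w_{ij}+r_{ij}(\theta),&\quad \dot w_{ij}&=-\gamma_i\sum_{k\sim j}\operatorname{sgn}(y_{ij}-y_{ik}).
\end{aligned}\tag{4}$$
Here $y_{ij}^j$ is the block of $y_{ij}$ corresponding to $x_{ij}$, and
$$r_{ij}=n_i\nabla_{x_i}f_{ij}+\sum_{l\text{ known to agent }j}\frac{n_i}{q_{il}}\lambda_l\nabla_{x_i}g_l,$$
where $q_{il}\ge1$ agents of coalition $i$ know $g_l$. The local copies of each multiplier coincide, so we write only one.

With full constraint information, the sum is removed from $r_{ij}$, and $\sum_l\lambda_l\nabla_{x_{ij}}g_l$ is added to $y_{ij}^j$ in the first equation. All the results cover both versions.

We let $\operatorname{sgn}(0)$ take any value in $[-1,1]$, with opposite values at the two ends of an edge. This includes all Filippov solutions. Since $\sum_jw_{ij}\equiv0$, both versions can be written as
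$$\dot\theta=\mathcal P_\Sigma[\theta-U(\theta)-e]-\theta.\tag{5}$$
The error $e(t)$ is continuous. Its action blocks are $y_{ij}^j-n_i^{-1}\sum_kr_{ik}^j$, and its multiplier block is zero.

By variation of constants, $\theta(t)$ is an average of points of $\Sigma$, so it stays in $\Sigma$. Moreover, $|\dot x|\le\operatorname{diam}\Omega$ and $|\dot\lambda_l|\le|g_l(x)|$. Hence solutions exist for all time, and $|\dot\theta|\le c_0$ with $c_0$ independent of the gains.

Let $\gamma=\min_i\gamma_i$. Our objective is to find the exponents for which a finite $\gamma$ forces $x(t)\to x^*$.

*5) Some Lemmas:* Let $K_R=\{\theta\in\Sigma:|\tilde\theta|\le R\}$. In Lemmas 2–4, Assumptions 1–4 hold. The constants may depend on the game, the graphs and $R$, but not on the gains.

The first lemma replaces finite-time tracking.

**Lemma 2.** *Let $\alpha<1$. There is $\gamma_R$ such that, if $\gamma\ge\gamma_R$, $t\ge1$ and $\theta([0,t])\subset K_R$, then*
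$$|e(t)|\le C\big(\mathcal M\dot\theta(t)/\gamma\big)^{\alpha/(1-\alpha)}.$$

*Proof:* See Appendix A.

The second says that $U$ is almost affine along a chord on which (2) is almost zero. Its proof uses the averaging identity behind the transportation formula for monotone operators [12].

**Lemma 3.** *Let $\theta_\pm\in K_R$ have midpoint $\theta_0$, and let $D=\langle U(\theta_+)-U(\theta_-),\theta_+-\theta_-\rangle$. Then*
$$|U(\theta_+)+U(\theta_-)-2U(\theta_0)|\le CD^{\beta/(1+\beta)}.$$

*Proof:* See Appendix B.

## IV. GNE Seeking of Monotone $N$-Coalition Games

### A. Convergence Analysis

We first explain the exponent informally. At distance $\rho$ from the VE, the actions can rotate at speed $\rho^\beta$ while moving inward only at speed $\rho$. Lemma 2 then permits an error of order $(\rho^\beta/\gamma)^{\alpha/(1-\alpha)}$. A finite gain keeps this below $\rho$ at all small scales exactly when $\alpha\beta\ge1-\alpha$.

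As in [2], [4], the proof uses Fukushima's gap function [13]. Define
$$v(\theta,y)=\mathcal P_\Sigma[\theta-y]-\theta,\qquad n(\theta,y)=-y-v(\theta,y),\qquad\Gamma(\theta,y)=\tfrac12|y|^2-\tfrac12|n(\theta,y)|^2.$$
By Lemma 1, $v$ and $n$ are 1-Lipschitz in each argument, $\nabla_\theta\Gamma=-n$, and $\nabla_y\Gamma=-v$. Along a solution, put $u(t)=U(\theta(t))$, and evaluate $v=(v_x,v_\lambda)$, $n$ and $\Gamma$ at $(\theta(t),u(t))$. Then
$$\Gamma=a+\tfrac12|v|^2,\qquad a:=\langle n,v\rangle\ge0.$$

The function $\Gamma(t)$ need not be differentiable, and the usual Lyapunov calculation would multiply $e$ by the Jacobian of $U$. We instead use Lemma 3 to show that, along solutions, $u$ is more regular in mean square than Assumption 3 indicates. This gives the following estimate.

**Lemma 4.** *Let $\beta>1/2$ and $Q>0$. There is $C$ with the following property. Let $\nu,\kappa\in(0,1]$, and suppose that a solution of (5) satisfies*
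$$\theta\in K_R,\qquad\Gamma\le Q\nu^2,\qquad|e|\le\kappa\nu^{1/\beta}\qquad\text{on }[t_0,t_0+3].$$
*Then, for $t_0\le t_1\le t_2\le t_0+2$,*
$$\Gamma(t_2)-\Gamma(t_1)+\int_{t_1}^{t_2}\Big(a+\frac\mu2|v_x|^2\Big)dt\le C\kappa^{1/3}\nu^2.$$

*Proof:* See Appendix C.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\alpha(1+\beta)\ge1$. There is a finite $\gamma^*$ such that, if $\gamma\ge\gamma^*$, every solution of (4) satisfies $\int_0^\infty|\tilde x|^2dt<\infty$ and $x(t)\to x^*$.*

*Proof:* See Appendix D.

**Remark 1.** Theorem 1, and Theorem 3 below, also cover the two partial decision information algorithms of [2]. Under the observer conditions imposed there, the action estimates are bounded independently of $\gamma$ and are exact after a time $T_2$. The multipliers are frozen until $T_2$, after which the dynamics are (4). The proof of Lemma 2 uses the earlier history only through a bound on $r$. The proofs therefore apply with the time origin moved to $T_2$, and with $\gamma^*$ also depending on the initial estimates.

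### B. Sharpness Analysis

**Theorem 2.** *In each of the following cases, there is a game with two coalitions of two agents that satisfies Assumptions 1–3 and has the unique VE $x^*=0$:*

1) *$\alpha(1+\beta)<1$, with $F$ strongly monotone;*
2) *$\alpha<1$, with $F$ polynomial and strictly monotone.*

*The game has the following property, where $\xi=(x_{11},x_{21})$. For every choice of positive gains, every solution with $\xi(0)\ne0$ sufficiently small satisfies $\inf_{t\ge0}|\xi(t)|>0$. If $\gamma\ge30$, this holds for every solution with $\xi(0)\ne0$.*

*Proof:* See Appendix E.

**Remark 2.** Signum feedback is known to select medians [14], and the construction exploits a temporal version of this effect. Two agents have gradients with narrow spikes that cancel in their sum. Rotation carries the actions across the spikes too quickly for the estimator to respond, and the uncancelled spikes push outward.

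## V. GNE Seeking of Potential $N$-Coalition Games

Now suppose that $F=\nabla\Phi$. This includes distributed optimization, where $N=1$. The fast rotation used in Theorem 2 is no longer available.

### A. Convergence Analysis

**Theorem 3.** *Suppose that Assumptions 1–4 hold, $F=\nabla\Phi$, and $\alpha\ge1/2$. Then the conclusion of Theorem 1 holds.*

*Proof:* See Appendix F.

### B. Sharpness Analysis

**Theorem 4.** *For every $\alpha<1/2$, there is a game with one coalition of two agents, satisfying Assumptions 1–4 with $F(x)=x$, in which no solution with $x_{11}(0)\ne0$ converges to the VE, whatever the positive gain.*

*Proof:* See Appendix G.

## VI. Conclusions

We determined the Hölder regularity required by the signum-based algorithms of [2]. With a single exponent, the threshold is $(\sqrt5-1)/2$ for strongly monotone games and $1/2$ for strongly convex potential games. Both endpoints are included. Strict monotonicity permits no exponent below one. The negative results concern these continuous-time algorithms with constant gains, and are not lower bounds for other architectures.

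## Appendix

### A. Proof of Lemma 2

A coalition with one agent has zero error. Fix any other coalition, and stack its variables as $w$, $r$ and $y=w+r$. Let $B$ be its incidence matrix, acting componentwise, and let $\Pi$ be the orthogonal projection onto the vectors whose blocks sum to zero. Then $\dot w=-\gamma_iB\varsigma$, where $|\varsigma|_\infty\le1$ and $\langle\varsigma,B^Ty\rangle=|B^Ty|_1$.

For a constant vector $\bar r$, put $z=w+\Pi\bar r$. Since $z=\Pi z$ and the graph is connected, there are $c_1,c_2>0$ such that
$$\langle z,B\varsigma\rangle\ge|B^Tz|_1-2|B^T(r-\bar r)|_1\ge c_1\big(2|z|-c_2|r-\bar r|\big).$$
Thus $|z|$ decreases at rate at least $c_1\gamma$ whenever $|z|>c_2|r-\bar r|$. Taking $\bar r=0$ gives $|w|\le c_2\sup_{[0,t]}|r|$ on $[0,t]$.

Now take $\bar r=r(t)$, so that $z(t)=\Pi y(t)$. The value $|z(t-1)|$ is bounded independently of the gains. For large $\gamma$, therefore, $|z|$ cannot decrease at rate $c_1\gamma$ throughout $[t-1,t]$. Let $t-s$ be the last time in this interval at which $|z|\le c_2|r-\bar r|$. Since $r$ is $\alpha$-Hölder in $\theta$,
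$$|\Pi y(t)|\le c_2|r(t)-r(t-s)|-c_1\gamma s\le C\big(s\,\mathcal M\dot\theta(t)\big)^\alpha-c_1\gamma s.$$
Maximizing over $s\ge0$ gives $C(\mathcal M\dot\theta(t)/\gamma)^{\alpha/(1-\alpha)}$. The coalition's blocks of $e$ are blocks of $\Pi y$, which proves the lemma. ∎

### B. Proof of Lemma 3

Let $d$ be a unit vector with zero multiplier block, and let $\zeta=\theta_0+\eta d$ with $\eta>0$. Adding (2) for the pairs $(\theta_+,\zeta)$ and $(\theta_-,\zeta)$ gives
$$\eta\,\langle U(\theta_+)+U(\theta_-)-2U(\zeta),d\rangle\le D/2.$$
The action block of $U(\theta_+)+U(\theta_-)-2U(\theta_0)$ therefore has norm at most $D/(2\eta)+C\eta^\beta$ for bounded $\eta$. Take $\eta=D^{1/(1+\beta)}$, which is bounded on $K_R$, or let $\eta\downarrow0$ if $D=0$.

By (2), the multiplier block has norm at most $C|x_+-x_-|\le CD^{1/2}\le CD^{\beta/(1+\beta)}$. ∎

### C. Proof of Lemma 4

Put $\epsilon=\kappa\nu^{1/\beta}\le\nu$ and $I=[t_0,t_0+2]$. Since $\dot\theta=v(\theta,u+e)$, we have
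$$|\dot\theta-v|\le\epsilon,\qquad|\dot\theta|\le C\nu,\qquad|\Delta_su|\le C(\nu s)^\beta.\tag{6}$$
With $n'=n(\theta,u+e)$, Lemma 1 also gives
$$0\le a-\langle n,\dot\theta\rangle\le\langle n-n',v-\dot\theta\rangle\le\epsilon^2.\tag{7}$$

*Step 1: A finite-difference identity.* For $t\in I$ and $0<\sigma\le1$, define $D_\sigma=\langle\Delta_\sigma u,\Delta_\sigma\theta\rangle\ge0$ and
$$z_\sigma=|\Delta_\sigma u|+\frac1\sigma\int_0^\sigma|\Delta_su|\,ds+\epsilon+\nu\sigma.$$
The Lipschitz property of $v$ gives
$$\frac1\sigma\int_0^\sigma|\dot\theta(t+s)-v(t)|\,ds\le Cz_\sigma(t).\tag{8}$$

Change the arguments of $\Gamma$ one at a time. Moving $\theta$, with the second argument fixed at $u(t)$, contributes
$$-\int_0^\sigma\big\langle n(\theta(t+s),u(t)),\dot\theta(t+s)\big\rangle ds=-\int_t^{t+\sigma}a+O(z_\sigma^2),$$
by (6) and (7). Moving the second argument then contributes
$$-\big\langle v(\theta(t+\sigma),u(t)),\Delta_\sigma u\big\rangle+O(z_\sigma^2)=-D_\sigma/\sigma+O(z_\sigma^2),$$
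by (6) and (8). Hence
$$\Big|\Delta_\sigma\Gamma+\int_t^{t+\sigma}a+D_\sigma/\sigma\Big|\le Cz_\sigma^2.\tag{9}$$

*Step 2: Improved regularity along the solution.* Define
$$m(\sigma)=\sup_{0\le s\le\sigma}\|\Delta_su\|_{L^2(I)}+\epsilon+\nu\sigma,\qquad\sigma_0=\nu^{1/\beta-1}\le1,\qquad b=\frac{2\beta}{1+\beta}.$$
Note that $\|z_\sigma\|_{L^2(I)}\le2m(\sigma)$. We claim that
$$m(\sigma)\le C\big(\nu\sigma/\sigma_0+(\nu\sigma)^b+\epsilon\big),\qquad0<\sigma\le\sigma_0.\tag{10}$$
For $\beta=1$, this follows from (6). For $\beta<1$, we use a dyadic argument of Marchaud type [15, Chapter 2].

Integrating (9) over $I$, and using $0\le\Gamma\le Q\nu^2$ and $a\ge0$, gives
$$\int_ID_\sigma\le C\big(\nu^2\sigma^2+\sigma m(\sigma)^2\big).$$
By (8), $\theta(t+s/2)$ is within $Csz_s$ of the midpoint of $\theta(t)$ and $\theta(t+s)$. Lemma 3 therefore yields
$$|2\Delta_{s/2}u-\Delta_su|\le CD_s^{b/2}+C(sz_s)^\beta.$$
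Take $L^2(I)$ norms, apply Jensen's inequality, and take the supremum over $s\le\sigma$. This gives
$$2m(\sigma/2)\le m(\sigma)+\epsilon+C\Big[(\nu\sigma)^b+\big(\sigma m(\sigma)^2\big)^{b/2}+\big(\sigma m(\sigma)\big)^\beta\Big].$$

Set $\sigma_k=2^{-k}\sigma_0$ and $A_k=2^km(\sigma_k)/\nu$. Then $A_0\le C$ by (6). At $\sigma=\sigma_k$, the last two terms in the bracket equal $\nu2^{-3kb/2}A_k^b$ and $\nu2^{-2k\beta}A_k^\beta$. Put $\delta=3b/2-1=(2\beta-1)/(1+\beta)>0$, and note that $\delta\le2\beta-1$. Then
$$1+A_{k+1}\le(1+C2^{-k\delta})(1+A_k)+C2^k\nu^{-1}\big(\epsilon+(\nu\sigma_k)^b\big).$$
The product of the factors $1+C2^{-k\delta}$ converges. Both additive terms grow geometrically, because $b<1$. Hence
$$A_k\le C+C2^k\nu^{-1}\big(\epsilon+(\nu\sigma_k)^b\big).$$
This proves (10) at each $\sigma_k$, and the monotonicity of $m$ gives the remaining values.

*Step 3: Choice of the time scale.* Take $\tau=\kappa\sigma_0^2\le\sigma_0$. Then $\nu\tau/\sigma_0=\epsilon$. Also $(\nu\tau)^b\le\kappa^b\nu^{1/\beta}$, because
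$$\Big(\frac2\beta-1\Big)b-\frac1\beta=\frac{(2\beta-1)(1-\beta)}{\beta(1+\beta)}\ge0.$$
Since $\nu^{1/\beta}=\nu\sigma_0$ and $b\ge2/3$, (10) gives
$$m(\tau)^2/\tau\le C\kappa^{2b-1}\nu^2\le C\kappa^{1/3}\nu^2.$$

By (2) and (8), $D_\tau/\tau^2\ge\frac\mu2|v_x|^2-Cz_\tau^2$. Divide (9), at $\sigma=\tau$, by $\tau$ and integrate over $[t_1,t_2]$. We obtain the asserted inequality with $\Gamma$ and $a$ replaced by their averages over $[t,t+\tau]$.

It remains to remove the averages. Since $0\le a\le Q\nu^2$, averaging changes $\int a$ by at most $Q\nu^2\tau\le Q\kappa\nu^2$. For $s\le\tau$, (6) gives $z_s\le C\kappa^\beta\nu$ and $D_s/s\le C\nu z_s$. Hence $|\Delta_s\Gamma|\le C\kappa^\beta\nu^2$ by (9). Both errors are at most $C\kappa^{1/3}\nu^2$. ∎

### D. Proof of Theorem 1

Since $\beta\ge\alpha$, the hypothesis implies $\beta>1/2$. We may lower $\alpha$ to $1/(1+\beta)$, so that the exponent in Lemma 2 becomes $1/\beta$.

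Let $V=2\Gamma+\frac12|\tilde\theta|^2$. As $|\dot\theta|\le c_0$, there is a bound $V(1)\le V_0$ independent of the gains and of $x(0)$. Fix $R=\sqrt{2V_0+2}+3c_0$. We prove by induction on $h\ge1$ that $V(h)\le V_0+1$.

Suppose that this holds at $1,\dots,h$. Then $\theta\in K_R$ on $[0,h+3]$. Define
$$G_k=\max_{[k,k+1]}\big(\Gamma+|\dot\theta|^2\big),\qquad S_k=G_{k-1}+G_k+G_{k+1}+G_{k+2}.$$
There is $Q$, independent of $h$ and the gains, such that $G_k\le Q/4$ for $0\le k\le h+2$.

Fix $1\le k\le h$ and put $\nu^2=S_k/Q$. If $S_k=0$, let $\nu\downarrow0$ in what follows. On $[k,k+3]$, we have $\mathcal M\dot\theta\le\sqrt{S_k}$. Lemma 2 gives $|e|\le\kappa\nu^{1/\beta}$ there, with $\kappa=C\gamma^{-1/\beta}$. Thus Lemma 4 applies for large $\gamma$.

Average its conclusion over $t_1\in[k,k+1]$, with $t_2\in[k+1,k+2]$, and use $|\dot\theta|^2\le4\Gamma+2|e|^2$. This gives
$$G_{k+1}\le5\int_k^{k+1}\Gamma+C\kappa^{1/3}S_k.\tag{11}$$

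Lemma 1 gives $\langle n,\tilde\theta+v\rangle\ge0$, so $\langle\tilde\theta,v\rangle\le a-\langle u,\tilde\theta\rangle$. The vector $\dot\theta-v$ has zero multiplier block. Hence (3) implies
$$\frac d{dt}\frac12|\tilde\theta|^2\le a-\frac\mu2|\tilde x|^2+\lambda^Tg(x^*)+\frac{|e|^2}{2\mu}.$$
Adding twice the inequality of Lemma 4 gives
$$V(k+1)-V(k)+\int_k^{k+1}\Big(a+\mu|v_x|^2+\frac\mu2|\tilde x|^2-\lambda^Tg(x^*)\Big)\le C\kappa^{1/3}S_k.$$
The $l$-th entry of $v_\lambda$ is at most $|g_l(x)-g_l(x^*)|+\min\{-g_l(x^*),\lambda_l\}$ in absolute value. Thus $|v_\lambda|^2\le C|\tilde x|^2-2\lambda^Tg(x^*)$, and the integrand is at least $c(\Gamma+|\tilde x|^2)$. Together with (11),
$$V(k+1)-V(k)+c\,G_{k+1}+c\int_k^{k+1}|\tilde x|^2\le\eta S_k,\qquad\eta=C\kappa^{1/3}.$$

Choose $\gamma^*$ so large that $4\eta\le c$ and $3Q\eta\le1$. This choice does not depend on $h$. Since $\sum_{k=1}^hS_k\le4\sum_{k=1}^hG_{k+1}+3Q$, summation gives
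$$V(h+1)+c\int_1^{h+1}|\tilde x|^2\le V_0+1.$$
This completes the induction and shows that $\tilde x\in L^2$. Since $x$ is Lipschitz, $\tilde x(t)\to0$. ∎

### E. Proof of Theorem 2

*Step 1: A reduced system.* Let $F^0,\phi:\mathbb R^N\to\mathbb R^N$ be continuous. Give each coalition two adjacent agents with actions in $[-\frac12,\frac12]$, and take $g\equiv-1$. With $\xi=(x_{i1})_i$, define
$$f_{i1}=\frac12\int_0^{\xi_i}(F^0_i-\phi_i),\qquad f_{i2}=\frac12\int_0^{\xi_i}(F^0_i+\phi_i)+\frac12x_{i2}^2,$$
where the integration is in the $i$-th variable. Then $F$ equals $F^0$ in the coordinates $\xi$ and the identity in the others. Writing $w_i=w_{i1}^1=-w_{i2}^1$, both versions of (4) give
$$\dot\xi=\mathcal P_{[-1/2,1/2]^N}\big[\xi-F^0(\xi)+\phi(\xi)-w\big]-\xi,\qquad\dot w_i=-\gamma_i\operatorname{sgn}\big(w_i-\phi_i(\xi)\big).\tag{12}$$

Take $N=2$. In case 1), let $q=1$. In case 2), let $\beta=1$ and choose an odd integer $q$ with $q(1/\alpha-1)>1$. In both cases,
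$$q/\alpha-\beta>q.\tag{13}$$

*Step 2: The game mapping.* Take radii with $\rho_1=1/100$ and $0<\rho_{k+1}\le\rho_k/100$. Put $\omega_0=0$ and $\omega_k=400\rho_k^{\beta-1}$ for $k\ge1$. We set $F^0=|\xi|^{q-1}\xi+F^1$, where $F^1$ is monotone, $\beta$-Hölder, zero at the origin, and satisfies
$$|F^1(\xi)+\omega_k\xi^\perp|\le\rho_k^q/4\qquad\text{for }|\xi|\le5\rho_k.\tag{14}$$
If $\beta=1$, take $F^1=-400\xi^\perp$.

If $\beta<1$, so that $q=1$, first define
$$H(\xi)=-\chi_0(|\xi|)\,\xi^\perp+h(|\xi|)\,\xi/|\xi|.$$
Here $\chi_0$ is smooth, equals $1$ on $[0,6]$, and vanishes beyond $7$. The function $h$ is smooth and nondecreasing, vanishes on $[0,5]$, and is constant beyond $8$. Choose it so that $h'(s)$ and $h(s)/s$ are at least $s|\chi_0'(s)|$ on $[6,7]$. In the polar frame at radius $s$, the symmetric part of the Jacobian of $H$ has diagonal entries $h'$, $h/s$ and off-diagonal entry $-s\chi_0'/2$. Thus $H$ is monotone. It is also bounded and Lipschitz, and equals $-\xi^\perp$ for $|\xi|\le5$.

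Now let
$$F^1(\xi)=\sum_{k\ge1}(\omega_k-\omega_{k-1})\rho_kH(\xi/\rho_k),$$
with the radii decreasing so fast that $400\sup|H|\sum_{l>k}\rho_l^\beta\le\rho_k/4$. Then (14) holds, and
$$|F^1(\xi)-F^1(\xi')|\le C\sum_k\rho_k^\beta\min\{1,|\xi-\xi'|/\rho_k\}\le C|\xi-\xi'|^\beta.$$
In each case $F$ has the required monotonicity, and the VE is zero.

*Step 3: The spikes.* Choose smooth functions $\chi,S$ with values in $[0,1]$. Let $\chi$ be supported in $(1,4)$ and equal $1$ on $[2,3]$. Let $S$ be $2\pi$-periodic, vanish on $[\pi/2,2\pi]$, and equal $1$ on $[\pi/8,3\pi/8]$. With $\vartheta$ the polar angle of $\xi$, define
$$\phi(\xi)=20|\xi|^{q-1}\xi\sum_k\chi(|\xi|/\rho_k)\,S(N_k\vartheta),\qquad N_k=\lceil\rho_k^{1-q/\alpha}\rceil.$$
The $k$-th term has size $O(\rho_k^q)$ and Lipschitz constant $O(\rho_k^{q-q/\alpha})$. Its $\alpha$-Hölder constant is therefore bounded uniformly in $k$. The supports are disjoint, so $\phi$ is $\alpha$-Hölder.

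*Step 4: Barriers.* Fix the gains, and consider the condition
$$|w|_\infty\le20|\xi|.\tag{15}$$
We claim that, for all large $k$, a solution satisfying (15) cannot cross $2\rho_k\le|\xi|\le3\rho_k$ inward, or $4\rho_k\le|\xi|\le5\rho_k$ outward.

Consider a stay in $\rho_k\le|\xi|\le5\rho_k$. For large $k$, the projection in (12) is inactive there. By (14) and (15),
$$|\dot\vartheta-\omega_k|\le30\le\omega_k/10,\qquad\Big|\frac d{dt}\log|\xi|\Big|\le50,\tag{16}$$
$$\Big||\xi|^{-q}\frac{d|\xi|}{dt}+1-20\chi S\Big|\le\frac14+\frac{|w|}{\rho_k^q}.\tag{17}$$

Put $T_k=2\pi/(N_k\omega_k)$. By (13), $T_k=o(\rho_k^q)$. Call a passage of $N_k\vartheta$ between consecutive multiples of $2\pi$ a cycle. By (16), a cycle lasts at most $T_k/0.9$. Its first quarter lasts at most $T_k/3.6$, and the rest lasts at least $3T_k/4.4$.

During the first quarter, $|w_i|$ grows at rate at most $\gamma_i$. During the rest, $\phi=0$, so $|w_i|$ falls at rate $\gamma_i$ until it vanishes. Each cycle therefore either ends with $w_i=0$ or reduces $|w_i|$ by at least $0.4\gamma_iT_k$. By (15), $|w_i|\le100\rho_k$. Hence, after a transient of length $O(\rho_k/\gamma+T_k)=o(1)$, we have $|w_i|\le\gamma_iT_k$ for the rest of the stay. For large $k$, the right side of (17) is then at most $1/2$.

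In the inner annulus, $\chi=1$. After the transient, every complete cycle there increases $\int_{\rho_k}^{|\xi|}s^{-q}ds$ by at least
$$\frac{20T_k}{8.8}-\frac{1.5T_k}{0.9}>0.$$
In the outer annulus, $\chi=0$, so $|\xi|$ decreases after the transient. By (16), the transient and the incomplete cycles change $\log|\xi|$ by only $o(1)$. This proves the claim.

*Step 5: Conclusion.* Condition (15) holds initially. Since $|\phi|\le20|\xi|$, the value $|w_i|$ decreases at rate $\gamma_i$ whenever it exceeds $20|\xi|$. Thus (15) persists as long as $20|\dot\xi|\le\gamma$.

If $\gamma\ge30$, this is always the case, because $|\dot\xi|\le\sqrt2$. For arbitrary gains, (15) and $|\xi|\le5\rho_k$ imply $|\dot\xi|\le C\rho_k^\beta<\gamma/20$ for large $k$. By the outer barrier, a solution with $|\xi(0)|<4\rho_k$ then stays in $|\xi|<5\rho_k$ and satisfies (15) forever.

In either case, choose a large $l$ with $3\rho_l<|\xi(0)|$. The inner barrier gives $|\xi(t)|\ge2\rho_l$ for all $t$. ∎

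### F. Proof of Theorem 3

For $T\ge1$, let $\|\cdot\|$ be the $L^2(1,T)$ norm, and put
$$X=\|\tilde x\|,\qquad Y=\|\dot\theta\|,\qquad Z=|\tilde\theta(T)|,\qquad J=2\int_1^Tg^T\dot\lambda.$$
Let $\tau\in(0,1]$. Lemma 2 with exponent $\alpha=1/2$, together with (1), gives
$$\|e\|\le\tau^2(1+Y),\tag{18}$$
provided that $\theta([0,T])\subset K_R$ and $\gamma$ exceeds a threshold depending on $R$ and $\tau$. All constants below are independent of $R$, $\tau$, $T$ and the gains, unless stated otherwise.

Let $L=\Phi(x)+\lambda^Tg(x)$, so that $\langle u,\dot\theta\rangle=\dot L-2g^T\dot\lambda$. By Lemma 1,
$$\langle\dot\theta+u+e,\ \theta+\dot\theta-\zeta\rangle\le0\qquad(\zeta\in\Sigma).\tag{19}$$
Taking $\zeta=\theta^*$, integrating, and using (3), we obtain
$$\tfrac12Z^2+Y^2+\mu X^2\le J+\|e\|(X+Y)+C(1+Z).\tag{20}$$

We bound $J$ in two ways. First, writing $g=(g-g(x^*))+g(x^*)$ gives
$$J\le\tfrac12Y^2+C_1X^2+C(1+Z).\tag{21}$$

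The second bound tests (19) against a filtered trajectory, in the spirit of [16]. Convexity of $L$ in $x$ gives, for $s>0$,
$$-\langle u(t),\Delta_s\theta\rangle\ge-\Delta_sL+\big(g(t)+g(t+s)\big)^T\Delta_s\lambda,$$
where $g(t)=g(x(t))$. The last term equals
$$2\int_t^{t+s}g^T\dot\lambda+\iint_{[0,s]^2}\operatorname{sgn}(s_2-s_1)\,\dot g(t+s_2)^T\dot\lambda(t+s_1)\,ds_1ds_2.$$
We have $|\dot g|\le C|\dot\theta|$, and $\dot\lambda$ is a Lipschitz function of $\theta$ on $\Sigma$. Replacing $\dot\lambda(t+s_1)$ by $\dot\lambda(t+s_2)$ therefore costs at most $Cs^2\int_t^{t+s}|\dot\theta|^2$. After this replacement, the double integral contributes only $O(s^3)$ when integrated over $t\in[1,T]$. Indeed, shifting by $s_2$ changes $\int_1^T\dot g^T\dot\lambda$ by $O(s)$, and the sign kernel has integral zero. Since $|\dot\theta|\le c_0$ and $|L|\le C(1+|\tilde\theta|)$, it follows that
$$-\int_1^T\langle u,\Delta_s\theta\rangle\ge sJ-Cs^3Y^2-C(s+s^4)(1+Z).\tag{22}$$

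Define
$$\psi(t)=\int_0^\infty\tau^{-1}\exp(-s/\tau)\,\dot\theta(t+s)\,ds=\int_0^\infty\tau^{-2}\exp(-s/\tau)\,\Delta_s\theta(t)\,ds.$$
Then $\|\psi\|^2\le Y^2+C$, and (22) gives
$$-\int_1^T\langle u,\psi\rangle\ge J-C\tau^2Y^2-C(1+Z).$$
The point $\zeta=\theta+(1+\tau)\psi$ is the exponential average of the future values of $\theta+\dot\theta$, so it lies in $\Sigma$. Insert it in (19) and integrate. We have
$$\int_1^T\langle\dot\theta,\dot\theta-(1+\tau)\psi\rangle\ge-\tau Y^2-C,\qquad\int_1^T\langle u,\dot\theta\rangle\ge-J-C(1+Z).$$
By (18), the term involving $e$ is at most $C\tau^2(1+Y^2)$ in absolute value. Dividing by $\tau$ gives
$$J\le(1+C\tau)Y^2+C(1+Z)/\tau.\tag{23}$$

Let $\eta=\min\{1,\mu/(2C_1)\}$. In (20), use (21) with weight $\eta$ and (23) with weight $1-\eta$. Fix $\tau$ small enough to absorb the terms $C\tau(X^2+Y^2)$. Then
$$\tfrac12Z^2+\tfrac\mu4X^2\le C_2(1+Z),$$
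where $C_2$ depends on this $\tau$ but not on $R$ or $T$. In particular, $Z\le2C_2+1$.

Choose $R$ larger than $2C_2+1$ and than the a priori bound for $|\tilde\theta|$ on $[0,1]$. Then choose $\gamma^*$ so that (18) holds. No solution can reach $|\tilde\theta|=R$, so $X$ is bounded independently of $T$. Thus $\tilde x\in L^2$, and $\tilde x(t)\to0$ because $x$ is Lipschitz. ∎

### G. Proof of Theorem 4

Use (12) with $N=1$, $F^0(\xi)=\xi$, and
$$\phi(\xi)=\sum_{k\ge1}k^{-2}\big([\xi-2^{-k}]^\alpha+[\xi+2^{-k}]^\alpha\big),\qquad[s]^\alpha:=|s|^\alpha\operatorname{sgn}s.$$
This function is odd, increasing and $\alpha$-Hölder. Put $y=\xi+w-\phi(\xi)$. Near $(\xi,w)=(0,0)$, the dynamics are
$$\dot\xi=-y,\qquad\dot w=-\gamma\operatorname{sgn}(y-\xi).$$

Suppose that $\xi(0)\ne0$ and $\xi(t)\to0$. Then $w(t)\to0$, since $|w|$ decreases at rate $\gamma$ whenever $|w|>|\phi(\xi)|$. Let $T^*\le\infty$ be the first time at which $(\xi,w)=(0,0)$. Before $T^*$, $\xi$ cannot vanish on an interval, since that would force $w=0$. Hence there are times $t_0<T^*$ tending to $T^*$ for which
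$$\rho:=|\xi(t_0)|=\max_{[t_0,T^*)}|\xi|$$
is positive and arbitrarily small. Take such a $t_0$, late enough that the projection remains inactive. By symmetry, assume that $\xi(t_0)=\rho$. Choose $k$ with $\rho/4\le2^{-k}<\rho/2$, and let $t_1$ be the first time after $t_0$ at which $\xi=2^{-k}$.

We first show that $y(t_1)>0$. Otherwise $y(t_1)=0$, and just before $t_1$ we have $y<\min\{\xi,\gamma\}$ and $\dot w=\gamma$. On that interval, $y$ increases whenever it is positive, because both $\xi+w$ and $-\phi(\xi)$ increase. Since $\xi$ arrives from above, $y$ is positive at times arbitrarily close to $t_1$. This contradicts $y(t_1)=0$.

For $t\ge t_1$, put $d=2^{-k}-\xi$, so that $\dot d=y$. As long as $y>\frac12k^{-2}d^\alpha$, integration gives $t-t_1\le4k^2d^{1-\alpha}$. Consequently,
$$y(t)\ge y(t_1)+k^{-2}d^\alpha-d-\gamma(t-t_1)\ge y(t_1)+d^\alpha\big(k^{-2}-d^{1-\alpha}-4\gamma k^2d^{1-2\alpha}\big).$$
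Since $\alpha<1/2$, for large $k$ the bracket is at least $\frac12k^{-2}$ throughout $0\le d\le6\cdot2^{-k}$. The inequality $y>\frac12k^{-2}d^\alpha$ therefore persists until $\xi=-5\cdot2^{-k}<-\rho$. This point is reached before $T^*$, because $y\ge y(t_1)>0$ along the way. That contradicts the definition of $\rho$. ∎
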